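# Controlling Linear Dynamical Systems Against Bounded Disturbances: Real Poles and a $\sqrt d$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the best linear controller against bounded adversarial disturbances, the $\ell_1$-optimal controller, can be approximated in time polylogarithmic in the inverse stability margin. For plants with real poles we give a fully polynomial approximation scheme. For an arbitrary plant with $d$ states, the same algorithm is within a factor $O(\sqrt d)$ of optimal. Unless $\mathsf{NP}=\mathsf{ZPP}$, no polynomial-time algorithm approximates the optimal cost within $d^{1/2-\delta}$, even for a damped rotation with one input. The algorithm solves a convex relaxation built from quadratic costs on geometrically growing windows of time.

## 1 Introduction

A basic task in control is to keep a system small while an adversary perturbs it at every step. The state $x_t\in\mathbb R^d$, input $u_t\in\mathbb R^n$, disturbance $w_t\in\mathbb R^r$ and regulated output $y_t\in\mathbb R^m$ obey
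$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t. \tag{1.1}$$
The plant is known, starts at rest, and has a fully observed state.

**Minimizing the Worst-Case Cost.** Given a stabilizing gain $K_0$, every stabilizing linear time-invariant controller acts as
$$u_t=K_0x_t+\sum_{s\ge0}M_sw_{t-1-s} \tag{1.2}$$
for a summable sequence $M=(M_s)$. Define
$$J(M)=\sup_{w:\ \|w_s\|_\infty\le1}\ \sup_t\|y_t\|_\infty,\qquad \mathrm{OPT}=\inf_MJ(M).$$
Minimizing $J$ is the $\ell_1$-optimal control problem of Vidyasagar [1] and Dahleh and Pearson [2], with state feedback. It is convex but infinite-dimensional.

**Marginally Stable Plants.** The classical methods truncate (1.2) and solve a linear program. If the stability margin is $\gamma$, the truncation may need a length of order $1/\gamma$, which is exponential in the description of the plant.

Brahmbhatt, Buzaglo, Druchyna and Hazan [3] faced the same truncation in regret minimization. They replaced it by $\mathrm{polylog}(1/\gamma)$ spectral filters, assuming that the benchmark closed loops are diagonalizable with real nonnegative eigenvalues. Their work raises two questions. Do real poles make the *optimal* linear controller computable this quickly, with no restriction on that controller's own poles? And does the assumption reflect a true computational obstacle? For the worst-case cost, both answers are yes.

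### 1.1 Our Contributions

**An Approximation Scheme for Real Poles:** Suppose that one policy in the class of [3] exists and that $y=(x,u)$. Then we compete with all linear controllers up to a factor $1+\varepsilon$, in time polylogarithmic in $1/\gamma$. If the LQR closed loop has its poles in $[0,1)$, no condition number is needed.

**A Tight Threshold for General Plants:** Our algorithm is an $O(\sqrt d)$-approximation for any numbers of inputs, outputs and disturbances, and the exponent $1/2$ is optimal. The hard plants are stable, controllable and unitarily diagonalizable. They violate the plant assumptions of [3] only by having complex eigenvalues.

| Method | Poles | Ratio | Dependence on $1/\gamma$ |
|---|---|---|---|
| Truncated linear programs [2, 4, 5] | any | $1+\varepsilon$ | at least linear in the worst case |
| $H_\infty$ design, via [6] | any | $O(d\sqrt{mr})$ | polylogarithmic |
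| **Algorithm 1** | real | $1+\varepsilon$ | polylogarithmic |
| **Algorithm 1** | any | $O(\sqrt d)$ | polylogarithmic |
| **Lower bound** | any | $d^{1/2-\delta}$ | not polylogarithmic unless $\mathsf{NP}=\mathsf{ZPP}$ |

*Table 1: Guarantees for $\ell_1$-optimal state feedback, with time polynomial in the rest of the input.*

### 1.2 Related Work

**$\ell_1$-Optimal Control:** Optimal state-feedback controllers can have arbitrarily high order [7]. Convergent linear programs are given in [2, 4, 5], and a semidefinite upper bound in [8]. We know of no earlier hardness result for this problem, and of no approximation scheme polynomial in $\log(1/\gamma)$. For $H_2/H_\infty$ costs, Fisher, Hug and Dörfler [9] avoid truncation by selecting poles, with constants that depend on the optimal solution.

**Online Control:** The form (1.2) underlies online nonstochastic control [10]. Spectral filters were brought to that setting in [3] and extended to partial observation in [11]. Xu [12] obtained the sharp dependence of regret on $\gamma$. These works bound cumulative regret and do not compute a minimax controller.

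**Complexity of Control:** Static output feedback stabilization was recently proved NP-hard [13, 14]. That problem is nonconvex, while ours is convex.

**Borrowed Techniques:** Our algorithm is a form of reweighted least squares for sums of norms, as in [15]. The averaging over shifts in Lemma 5.1 adapts an argument of Borwein and Erdélyi [16]. The reduction uses four known ideas:

- nearest-codeword gadgets and their products [17];
- subsampled products of equations to reach a square-root gap [18];
- the encoding of assignments by roots of unity [19];
- random witnesses with known marginals, as in zero-knowledge proofs [20, 21].

## 2 Algorithm and Main Result

Let $(x^j_t,y^j_t)_{t\ge0}$ be the response of a policy to a unit impulse in disturbance channel $j$ at time $-1$. Let $y^j_i$ be its $i$th output sequence. The adversary can match the signs of these responses, so
$$J(M)=\max_i\sum_j\|y^j_i\|_1 .$$

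Fix a power of two $q$, the *resolution*. Partition time into *windows*: the singletons $\{0\},\dots,\{2q-1\}$, and $q$ equal parts of $[2^l,2^{l+1})$ for each $2^l\ge2q$. Our relaxation is
$$\|f\|_{(q)}=\sum_{\text{windows }I}\Big(|I|\sum_{t\in I}f_t^2\Big)^{1/2},\qquad J_q(M)=\max_i\sum_j\|y^j_i\|_{(q)} .$$
Cauchy–Schwarz gives $J\le J_q$. Only $O(q\log T)$ windows precede time $T$.

### 2.1 Algorithm

We use policies with $M_s=0$ for $s\ge T$. The horizon $T$ is specified in Section 6 and the constant $\Gamma$ in Section 3. A *group* $g$ is a pair $(j,I)$ with $I$ a window in $[0,T)$, or a pair $(j,\infty)$. Let $h$ be the number of groups, and set
$$e_{i,(j,I)}(M)=|I|\sum_{t\in I}(y^j_{i,t})^2,\qquad e_{i,(j,\infty)}(M)=\Gamma^2\|x^j_T\|^2,$$
$$L(M,a,\lambda)=\sum_i\lambda_i\sum_g\frac{e_{ig}(M)}{a_{ig}} .$$
The set $\mathcal K$ consists of the pairs $(a,\lambda)$ in which $\lambda$ and each $a_i=(a_{ig})_g$ are probability vectors whose entries are at least $\varepsilon$ times the uniform value. Minimizing $L$ over $M$ is an LQR problem whose weights are constant on windows.

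> **Algorithm 1: Windowed Reweighted LQR**
>
> 1. **Input:** plant, resolution $q$, accuracy $\varepsilon\le1/4$, number of rounds $R$, step size $\eta$.
> 2. Add the auxiliary inputs of Section 6.1. Let $a^1,\lambda^1$ be uniform.
> 3. **For** $k=1,\dots,R$:
>    - Compute $M^k=\arg\min_ML(M,a^k,\lambda^k)$.
>    - Set $(a^{k+1},\lambda^{k+1})=\Pi_{\mathcal K}\big(a^k-\eta\nabla_aL,\ \lambda^k+\eta\nabla_\lambda L\big)$.
> 4. Let $U=\max_i\frac1R\sum_k\sum_ge_{ig}(M^k)/a^k_{ig}$.
> 5. **Return** $\frac1R\sum_kM^k$ without the auxiliary inputs, and the bound $\hat J=(1+\varepsilon)^2\sqrt U$.

### 2.2 Main Result

Let $N$ be the bit length of the input, to which $\gamma$ contributes $O(\log(1/\gamma))$. An *$\alpha$-approximation* is a policy $M$ together with a number $\hat J$ such that $J(M)\le\hat J\le\alpha\,\mathrm{OPT}$. The policy is given by a routine that computes any requested $M_s$ within the stated time.

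**Theorem 2.1 (Main Theorem).** *Consider plants satisfying Assumption 3.1.*

1. *For $\kappa$-aperiodic plants (Definition 3.2), Algorithm 1 finds a $(1+\varepsilon)$-approximation in time $\mathrm{poly}(N,\kappa,1/\varepsilon)$. For plants whose LQR poles lie in $[0,1)$, it does so in time $\mathrm{poly}(N,1/\varepsilon)$.*
2. *For every plant, Algorithm 1 finds a $c\sqrt d$-approximation in time $\mathrm{poly}(N)$, where $c$ is an absolute constant.*
3. *Fix $\delta>0$. Unless $\mathsf{NP}=\mathsf{ZPP}$, no $\mathrm{poly}(N)$-time algorithm estimates $\mathrm{OPT}$ within a factor $d^{1/2-\delta}$. This holds for controllable plants with one input, one disturbance, $A/(1-\gamma)$ orthogonal, and $y=(x,Pu)$ for a scalar $P$.*
4. *Unless $\mathsf{NP}=\mathsf{ZPP}$, the time for $\kappa$-aperiodic plants cannot be improved to $\mathrm{poly}(N,\kappa,\log(1/\varepsilon))$.*

Running (1.2) for $t$ rounds uses only $O(t)$ coefficients. Computing them on demand and using fast online convolution [22] gives the following.

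**Corollary 2.2.** *The controllers in parts 1 and 2 can be run with an amortized number of operations per round that obeys the same bounds.*

**Proof Roadmap.** Section 4 derives the theorem from five lemmas. Section 5 bounds the gap between $J_q$ and $J$, and Section 6 analyzes the algorithm. Section 7 is where real poles are used. Section 8 contains the reduction.

## 3 Preliminaries

### 3.1 Notation

The norm $\|\cdot\|$ is Euclidean or spectral. For a vector sequence, $\|f\|_1=\sum_{t\ge0}\|f_t\|$. Convolution is $(G*f)_t=\sum_{a=0}^tG_af_{t-a}$. We write $A_K=A+BK$ and $C_K=C+DK$.

A *trajectory* is a summable solution $(x_t,u_t,y_t)_{t\ge0}$ of (1.1) with $w=0$. Choosing a policy is the same as choosing, for each $j$, a trajectory that starts at the $j$th column of $E$. The $j$th column of $M_t$ is then $u^j_t-K_0x^j_t$.

### 3.2 Setting

**Assumption 3.1.** The input consists of rational $A,B,C,D,E,K_0,\kappa_0,\gamma$, written in binary, with $\|A_{K_0}^t\|\le\kappa_0(1-\gamma)^t$. The matrices $E$ and $[C\ D]$ have full column rank.

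So disturbances can be recovered from states. Every state and input is penalized, possibly with an exponentially small weight. We fix rationals $\Gamma$ and $\sigma$ of polynomial bit length with
$$\Gamma\ge\sum_t\|C_{K_0}A_{K_0}^t\|,\qquad 0<\sigma\le\sigma_{\min}([C\ D]).$$
Note that $\Gamma\ge\sigma$.

**Definition 3.2.** A plant is *$\kappa$-aperiodic*, for $\kappa\ge1$, if some gain $K$ satisfies the following.

1. The eigenvalues of $A_K$ lie in $[0,1)$.
2. $\|C_K\|\le\kappa$, and $\|A_K^t\|\le\kappa$ for all $t$.
3. $\|x\|\le\kappa\|Cx+Du\|$ for all $x,u$.

The *LQR poles* are the eigenvalues of $A_K$ for the gain $K$ that minimizes $\sum_t\|y_t\|^2$.

The algorithm does not need to know $K$. A $(\kappa',\gamma)$-diagonalizably stable policy in the sense of [3] makes the plant with $y=(x,u)$ aperiodic with $\kappa=2\kappa'^2$. If that policy is $K=0$, the same holds for $y=(x,Pu)$ with any $P>0$.

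## 4 Analysis Overview

The length of a truncation is governed by how long the powers of $A_K$ persist. The resolution we need is governed by how much they vary.

**Definition 4.1.** A plant has *variation at most $V\ge1$* if there are a stabilizing $K$ and summable matrices $(Q_b)_{b\ge0}$ such that every trajectory satisfies $x_t=\sum_bQ_by_{t+b}$, and
$$\sum_{a,b\ge0}\|G_aQ_b\|\le V,\qquad\text{where } G_0=C_K,\quad G_a=C_K(A_K^a-A_K^{a-1})\ \ (a\ge1).$$

**Lemma 4.2.** *If the variation is at most $V$, $\varepsilon\le1$ and $q\ge40m^2V/\varepsilon^2$, then $\inf J_q\le(1+\varepsilon)\mathrm{OPT}$.*

**Lemma 4.3.** *For every plant, $\inf J_1=O(\sqrt d)\,\mathrm{OPT}$.*

**Lemma 4.4.** *For suitable $R$ and $\eta$, Algorithm 1 runs in time $\mathrm{poly}(N,q,1/\varepsilon)$ and returns $M,\hat J$ with $J(M)\le\hat J\le(1+O(\varepsilon))\inf J_q$.*

**Lemma 4.5.** *A $\kappa$-aperiodic plant has variation at most $5dm^2\kappa^3$. A plant with LQR poles in $[0,1)$ has variation $O(m^3d^{5/2}\log(2\Gamma/\sigma))$.*

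For the lower bounds we use a theorem of Petrank [23]. There is an $\varepsilon_0>0$ for which it is NP-hard to distinguish 3-colorable graphs from *far* graphs, in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic.

**Lemma 4.6.** *For each $\delta>0$, a randomized polynomial-time map sends a graph to an integer $P$ and two plants. The first has the form in Theorem 2.1(3), and the second is $O(d)$-aperiodic. Their optimal costs satisfy the following.*

- *If the graph is 3-colorable, then always $\mathrm{OPT}_1\le7P$ and $\mathrm{OPT}_2\le7P+1$.*
- *If it is far, then with probability at least $2/3$, $\mathrm{OPT}_1>7Pd^{1/2-\delta}$ and $\mathrm{OPT}_2\ge7P+2$.*

*Proof of Theorem 2.1.* Part 1 follows from Lemmas 4.2, 4.4 and 4.5 after rescaling $\varepsilon$. Part 2 follows from Lemmas 4.3 and 4.4 with $q=1$ and $\varepsilon=1/4$.

An algorithm contradicting part 3 would separate the two cases of Lemma 4.6. So would an algorithm contradicting part 4, run with $\varepsilon=1/(9P)$. The resulting test never rejects a 3-colorable graph. Hence $\mathsf{NP}\subseteq\mathsf{coRP}$, which implies $\mathsf{NP}=\mathsf{ZPP}$. $\square$

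## 5 Approximation Results

### 5.1 Plants of bounded variation

We slow a trajectory down by a random factor close to one and average the results. The average is nearly constant on each window.

*Proof of Lemma 4.2.* Define operators on sequences by
$$(\Delta f)_t=f_{t+1}-f_t,\qquad(\Theta f)_t=t(f_t-f_{t-1}),\qquad(\mathcal T_pf)_t=\sum_{s\le t}\binom tsp^s(1-p)^{t-s}f_s .$$
They satisfy
$$\Delta\mathcal T_p=p\,\mathcal T_p\Delta,\qquad p\,\partial_p\mathcal T_p=\Theta\mathcal T_p,\qquad\Delta\Theta=\Delta+\Theta\Delta,\qquad\|\mathcal T_pf\|_1\le\|f\|_1/p. \tag{5.1}$$
The first identity is Pascal's rule. The second follows from it and from $\partial_p(\mathcal T_pf)_t=t(\mathcal T_p\Delta f)_{t-1}$. The third is a direct expansion. The inequality follows from $\sum_t\binom tsp^s(1-p)^{t-s}=1/p$.

Take $K$ from Definition 4.1 and put $S=A_K-I$ and $v=u-Kx$. Trajectories then obey $\Delta x=Sx+Bv$ and $y=C_Kx+Dv$. Unrolling the recursion shows that
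$$\Delta z=S(z+f),\quad z_0=0\qquad\Longrightarrow\qquad C_K(z+f)=G*f. \tag{5.2}$$
The operator $\mathcal T_p$ commutes with constant matrices. Substituting $x_t=\sum_bQ_by_{t+b}$ therefore gives, for every trajectory,
$$\|G*\mathcal T_px\|_1\le(V/p)\|y\|_1\qquad(0<p\le1). \tag{5.3}$$

Fix a trajectory. Let $(x^p,y^p)$ be the trajectory with the same initial state and with input $v^p=p\,\mathcal T_pv$.

*Slowing down costs little.* By (5.1), $\Delta\mathcal T_px=pS\mathcal T_px+Bv^p$. So (5.2) applies to $z=x^p-\mathcal T_px$ and $f=(1-p)\mathcal T_px$, and gives
$$y^p=p\,\mathcal T_py+(1-p)\,G*\mathcal T_px .$$
Let $\theta=\varepsilon/(4mV)$ and $p\in[e^{-\theta},1]$, so that $(1-p)/p\le2\theta$. By (5.3),
$$\|y^p_i\|_1\le\|y_i\|_1+2\theta V\|y\|_1,\qquad\|y^p\|_1\le2\|y\|_1. \tag{5.4}$$

*Averaging smooths.* By (5.1), $p\,\partial_pv^p=v^p+\Theta v^p$. Hence
$$\Delta(p\,\partial_px^p)=S\,p\,\partial_px^p+B(v^p+\Theta v^p),\qquad \Delta\Theta x^p=S(x^p+\Theta x^p)+B(v^p+\Theta v^p).$$
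So (5.2) applies to $z=\Theta x^p-p\,\partial_px^p$ and $f=x^p$. It yields
$$\Theta y^p-p\,\partial_py^p=C_Kz-Dv^p=G*x^p-y^p .$$
Let $(\tilde x,\tilde y)$ be the average of $(x^p,y^p)$ under the probability measure $dp/(\theta p)$ on $[e^{-\theta},1]$. This is a trajectory with the same initial state. Integrating the last identity,
$$\Theta\tilde y=\theta^{-1}\big(y^1-y^{e^{-\theta}}\big)+G*\tilde x-\tilde y .$$
By (5.4), and (5.3) with $p=1$,
$$\|\Theta\tilde y\|_1\le(3/\theta+2V+2)\|y\|_1\le(5/\theta)\|y\|_1 .$$

*Smooth sequences have a small gap.* For a scalar sequence $f$, the term of $\|f\|_{(q)}$ for a window $I$ is at most
$$|I|\max_I|f|\le\sum_{t\in I}|f_t|+|I|\sum_{t\in I,\ t>\min I}|f_t-f_{t-1}| .$$
If $I$ is not a singleton, then $|I|\le t/q$ for all $t\in I$. Thus $\|f\|_{(q)}\le\|f\|_1+\|\Theta f\|_1/q$, and
$$\|\tilde y_i\|_{(q)}\le\|y_i\|_1+\Big(2\theta V+\frac5{q\theta}\Big)\|y\|_1\le\|y_i\|_1+\frac\varepsilon m\|y\|_1 .$$
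Apply this to each impulse response of a policy $M$. Since $\sum_j\|y^j\|_1\le mJ(M)$, the new policy has $J_q\le(1+\varepsilon)J(M)$. $\square$

### 5.2 Arbitrary plants

Here we cut a trajectory into segments and replace each by a segment of least energy. Such a segment cannot be concentrated far from its ends. For an interval $Z=[\tau,\tau')$ and $t\in Z$, let
$$\rho(t)=\min\{t-\tau+1,\ \tau'-t\},\qquad \psi(t)=(|Z|/\rho(t))^{3/4}.$$

**Lemma 5.1.** *Every noiseless solution of (1.1) on $Z$ can be replaced by one with the same states at $\tau$ and $\tau'$ whose output satisfies*
$$\sum_i\Big(|Z|\sum_{t\in Z}\tilde y_{i,t}^2\Big)^{1/2}\le11\sqrt d\ Y,\qquad\text{where } Y=\sum_i\sum_{t\in Z}\psi(t)|y_{i,t}| .$$

*Proof.* We may assume $Y>0$. Put $a_i=Y/m+\sum_t\psi(t)|y_{i,t}|$, so that $\sum_ia_i=2Y$. On any interval, measure energy by the inner product $\langle f,f'\rangle_a=\sum_{i,t}f_{i,t}f'_{i,t}/a_i$.

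Let $\tilde y$ have least energy among solutions on $Z$ with the given end states. It is orthogonal to the output of every solution whose end states are both zero. Hence
$$\|\tilde y\|_a^2=\langle y,\tilde y\rangle_a. \tag{5.5}$$

Let $\mathcal X_\ell$ be the set of all least-energy outputs over $\ell$ steps. Such an output depends linearly on its two end states, so $\mathcal X_\ell$ is a linear space of dimension at most $2d$. By optimality and time invariance, the restriction of $\tilde y$ to any $\ell$ consecutive times lies in $\mathcal X_\ell$.

Take an orthonormal basis $(f^k)$ of $\mathcal X_\ell$ and set
$$\mu_i(\ell)=\sum_{s<\ell}\sum_k(f^k_{i,s})^2/a_i .$$
Then $\sum_i\mu_i(\ell)\le2d$. For each $i$, some position $s$ contributes at most $\mu_i(\ell)/\ell$ to this sum. If $\ell\le\rho(t)$, the interval of length $\ell$ that has $t$ in position $s$ lies in $Z$. Expanding $\tilde y$ on that interval and applying Cauchy–Schwarz gives
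$$\tilde y_{i,t}^2/a_i\le(\mu_i(\ell)/\ell)\,\|\tilde y\|_a^2 .$$

Let $\mu_i=\sum_\ell(\ell/|Z|)^{1/2}\mu_i(\ell)$, summed over powers of two $\ell\le|Z|$. Then $\sum_i\mu_i\le7d$. Choosing the power of two $\ell\in(\rho(t)/2,\rho(t)]$, we get
$$|\tilde y_{i,t}|\le2\,\psi(t)\sqrt{a_i\mu_i/|Z|}\ \|\tilde y\|_a .$$
Substituting into (5.5),
$$\sqrt{|Z|}\,\|\tilde y\|_a\le2\sum_i\sqrt{a_i\mu_i}\le2\sqrt{2Y\cdot7d}.$$
By Cauchy–Schwarz, the left side of the lemma is at most $\sqrt{2Y|Z|}\,\|\tilde y\|_a\le4\sqrt{7d}\,Y$. $\square$

*Proof of Lemma 4.3.* Fix a trajectory. For $l\ge0$, draw $\tau_l$ uniformly from the integers in $[4^l,2\cdot4^l)$. The intervals $Z_l=[\tau_l,\tau_{l+1})$ partition the times $t\ge1$. Keep time $0$ unchanged and apply Lemma 5.1 on every $Z_l$.

We have $Z_l\subseteq[4^l,8\cdot4^l)$ and $|Z_l|\ge2\cdot4^l$. So a sequence $f$ supported on $Z_l$ satisfies $\|f\|_{(1)}\le2(|Z_l|\sum_tf_t^2)^{1/2}$. With $\psi(0)=1$, it follows that
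$$\sum_i\|\tilde y_i\|_{(1)}\le22\sqrt d\sum_{i,t}\psi(t)|y_{i,t}| .$$

A given $t$ can lie in $Z_l$ for at most two values of $l$. Moreover,
$$\mathbb E\max\{1,|t-\tau_l|\}^{-3/4}\le4^{-l}\Big(1+2\sum_{k=1}^{4^l}k^{-3/4}\Big)\le9\cdot4^{-3l/4}.$$
Hence $\mathbb E\,\psi(t)=O(1)$ uniformly in $t$. Some choice of cut points therefore gives
$$\sum_i\|\tilde y_i\|_{(1)}=O(\sqrt d)\sum_i\|y_i\|_1. \tag{5.6}$$
The new solution is summable because $[C\ D]$ is injective.

The constant in (5.6) is absolute, so we may first scale the outputs by any positive weights. Given a probability vector $\lambda$ and a policy $M$, use the weights $\lambda_i+1/m$ on each impulse response. This gives a policy with
$$\sum_i\lambda_i\sum_j\|\tilde y^j_i\|_{(1)}=O(\sqrt d)\,J(M).$$
The $m$ functions $\sum_j\|y^j_i\|_{(1)}$ are convex on the convex set of policies where all of them are finite. The minimax theorem now gives the claim. $\square$

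## 6 Optimization Results

This section proves Lemma 4.4. Throughout, "poly" means $\mathrm{poly}(N,q,1/\varepsilon)$.

### 6.1 Auxiliary inputs and truncation

Add an input $u'\in\mathbb R^d$ directly to the state equation, with zero baseline gain. Add the $d$ outputs $(d\Gamma/\varepsilon)u'$, so that there are $m'=m+d$ outputs.

If a policy for this larger plant has cost $J^+$, then $\sum_j\|u'^j\|_1\le\varepsilon J^+/\Gamma$. Deleting $u'$ while keeping $u-K_0x$ fixed therefore gives a policy of cost at most $(1+\varepsilon)J^+$.

Let $T$ be the least power of two with $T\ge2q(m\Gamma/(\sigma\varepsilon))^2$. For truncated policies on the larger plant, define
$$F(M)=\max_i\sum_g\sqrt{e_{ig}(M)} ,$$
and let $M^*$ be a minimizer, with value $F^*$. The terms $\Gamma\|x_T^j\|$ bound the cost after time $T$, so $J^+\le F$.

Conversely, take any policy for the original plant, set $u'=0$ and truncate it. The window starting at $T$ has length $T/q$, so the terminal terms add up to at most
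$$\frac\Gamma\sigma\sum_{i,j}|y^j_{i,T}|\le\frac\Gamma\sigma\sqrt{q/T}\ mJ_q\le\varepsilon J_q ,$$
where $y^j$ denotes the responses before truncation. Hence $F^*\le(1+\varepsilon)\inf J_q$.

### 6.2 Convergence

Each $e_{ig}$ is the squared norm of an affine function of $M$. So $L$ is jointly convex in $(M,a)$ and linear in $\lambda$. Cauchy–Schwarz gives $(\sum_g\sqrt{e_{ig}})^2\le\sum_ge_{ig}/a_{ig}$. By convexity, the average policy $\bar M$ satisfies $F(\bar M)^2\le U$.

Let $a^*_i$ be the probability vector proportional to $(\sqrt{e_{ig}(M^*)})_g$, mixed with weight $\varepsilon$ with the uniform vector. If that row vanishes, take $a_i^*$ uniform. Then $L(M^*,a^*,\lambda)\le F^{*2}/(1-\varepsilon)$ for every $\lambda$.

Since $\nabla_ML=0$ at each iterate, joint convexity gives
$$L(M^k,a^k,\lambda)-L(M^*,a^*,\lambda^k)\le\langle\nabla_aL,\ a^k-a^*\rangle+\langle\nabla_\lambda L,\ \lambda-\lambda^k\rangle. \tag{6.1}$$

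To bound the gradients, note that
$$L(M^k,a^k,\lambda^k)\le L(M^*,a^k,\lambda^k)\le hF^{*2}/\varepsilon .$$
The lower bounds on the weights then show that the gradient in $(a,\lambda)$ has norm at most $(m'+h)hF^{*2}/\varepsilon^2$. The first value $L_1=L(M^1,a^1,\lambda^1)$ lies in $[F^{*2}/m',\,hF^{*2}]$. So $H=(m'+h)hm'L_1/\varepsilon^2$ is a known bound on the gradients, and $H\le\mathrm{poly}\cdot F^{*2}$.

The diameter of $\mathcal K$ is at most $2\sqrt{m'}$. With $\eta=2\sqrt{m'/R}/H$, the regret bound for online gradient descent [24] shows that the right side of (6.1) averages to at most $2H\sqrt{m'/R}$. For $R=\mathrm{poly}$ this is at most $\varepsilon F^{*2}$.

Choose $\lambda$ with mass at least $1-\varepsilon$ on the row that attains $U$. Then
$$(1-\varepsilon)U\le F^{*2}/(1-\varepsilon)+\varepsilon F^{*2}.$$
Together with Section 6.1, this proves the guarantee in exact arithmetic, with one factor $1+\varepsilon$ of $\hat J$ to spare.

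### 6.3 Solving each LQR problem

The minimization over $M$ splits over the channels $j$. Within one window, the stage cost is $y^\top Wy$ for a fixed positive diagonal matrix $W$. Let $\Phi_\ell(x,x')$ be the least cost of moving from $x$ to $x'$ in $\ell$ steps.

The auxiliary input makes every move possible, and the output map is injective. So $\Phi_1$ is a quadratic form with eigenvalues in an interval $[\alpha,\beta]\subseteq[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. The recursion
$$\Phi_{2\ell}(x,x'')=\min_{x'}\ \big[\Phi_\ell(x,x')+\Phi_\ell(x',x'')\big]$$
keeps the eigenvalues in $[\alpha,\beta]$. The lower bound is immediate, and the upper bound follows by taking $x'=0$.

Each step of the recursion is a Schur complement, and it expresses the optimal midpoint as a linear function of the end states. Substituting that function also updates the quadratic form for the energy of each output.

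Window lengths are powers of two, so $O(\log T)$ steps handle a window. One positive definite linear system of polynomial size then gives the states at all window boundaries, and hence every $e_{ig}$. For a requested $s$, bisection gives $x_s$ and $x_{s+1}$, and hence $M_s$.

This computation has $O(\log T)$ stages. Each inverts only matrices with eigenvalues in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$, and so amplifies errors by at most $2^{\mathrm{poly}}$. Polynomially many bits therefore give any prescribed error $2^{-\mathrm{poly}}$.

Errors in the gradients, and rounding of the weights, enter the regret bound additively. An error $\xi$ in each $M_s$ changes $J$ by at most $T2^{\mathrm{poly}}\xi$. Finally, the output at time $0$ shows that $\mathrm{OPT}$ and $F^*$ are at least $2^{-\mathrm{poly}}$. So all rounding fits within the spare factor. This proves Lemma 4.4. $\square$

## 7 Spectral Variation Bounds

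*Proof of Lemma 4.5.* Suppose that the eigenvalues of $A_K$ lie in $[0,1)$, and let $d_0$ be the multiplicity of the eigenvalue $0$. Let $f_a$ be an entry of $C_KA_K^aQ_b$.

For $a\ge d_0$, the difference $f_{a+1}-f_a$ is a real exponential polynomial in $a$ with $d-d_0$ coefficients. By Rolle's theorem, it vanishes identically or has fewer than $d-d_0$ real zeros. So $f$ consists of at most $d+1$ monotone runs, and
$$|f_0|+\sum_a|f_{a+1}-f_a|\le5d\,\sup_a|f_a| .$$
Summing over the $m^2$ entries,
$$\sum_{a,b}\|G_aQ_b\|\le5dm^2\sum_b\sup_a\|C_KA_K^aQ_b\|. \tag{7.1}$$

*Aperiodic plants.* Let $Q_0$ be the first $d$ rows of the pseudoinverse of $[C\ D]$, and let $Q_b=0$ for $b\ge1$. Then $x_t=Q_0y_t$ and $\|Q_0\|\le\kappa$. So (7.1) is at most $5dm^2\kappa^3$.

*Real LQR poles.* Let $K$ be the LQR gain. Its value matrix lies between $\sigma^2I$ and $\Gamma^2I$. Definition 4.1 does not depend on the state coordinates, so we choose coordinates in which the value matrix is $I$. The Riccati equations become
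$$A_K^\top A_K+C_K^\top C_K=I,\qquad A_K^\top B+C_K^\top D=0 .$$
They give $x_t=C_K^\top y_t+A_K^\top x_{t+1}$, so we may take $Q_b=(C_KA_K^b)^\top$.

In these coordinates, $\|A_K\|\le e^{-1/\tau}$ with $\tau=2\Gamma^2/\sigma^2$. Also $\sum_k\|C_KA_K^k\xi\|^2=\|\xi\|^2$ for every $\xi$. The norms $\|Q_a\|$ are nonincreasing and $\sum_a\|Q_a\|_F^2=d$, so $\|Q_a\|^2\le d/(a+1)$.

Fix $a$, a complex unit vector $\xi$, and $z$ with $|z|=1$. Put $\zeta=Q_a\xi$ and $x=(I-zA_K)^{-1}\zeta$. Then
$$\|C_Kx\|^2=\|x\|^2-\|x-\zeta\|^2\le2|\langle x,\zeta\rangle|\le2\|C_KA_K^ax\| .$$
Since $z^aA_K^ax=x-\sum_{k<a}z^kA_K^k\zeta$, we also have
$$\|C_KA_K^ax\|\le\|C_Kx\|+\sqrt a\,\|\zeta\|\le\|C_Kx\|+\sqrt d .$$
Together these give $\|C_Kx\|\le3\sqrt d$. So each entry of $\sum_bC_KA_K^bQ_az^b$ is a rational function of degree at most $d$, bounded by $3\sqrt d$ on the unit circle.

Spijker's lemma [25] states that a rational function $f$ of degree at most $d$, with no poles on the unit circle, satisfies $\oint|f'|\,|dz|\le2\pi d\max_{|z|=1}|f|$. Hence the $b$th coefficient of each entry is at most $3d^{3/2}/b$. Transposing,
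$$\|C_KA_K^aQ_b\|\le\min\{3md^{3/2}/b,\ e^{-b/\tau}\}.$$
Use the first bound for $1\le b\le\tau^2$ and the second otherwise. The sum on the right of (7.1) is then $O(md^{3/2}\log\tau)$. $\square$

## 8 Hardness for Complex Poles

This section proves Lemma 4.6, and its notation is local. To cancel an impulse in a bank of oscillators, the input must have prescribed Fourier coefficients. We build frequencies and coefficients that a probability distribution can match when the graph is colorable. When the graph is far, matching them requires a large $\ell_1$ norm.

Fix an integer $\Lambda>\max\{12,6/\delta\}$. Implied constants may depend on $\Lambda$. By taking disjoint copies, we may assume that the graph is large.

### 8.1 Sparse words with known marginals

**Lemma 8.1.** *There is a constant $\alpha\in(0,1/\Lambda]$ such that a graph can be mapped in polynomial time to a nonempty affine space $\mathcal C\subseteq\mathbb F_2^n$ with the following properties.*

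- *If the graph is 3-colorable, some random element of $\mathcal C$ has each coordinate equal to $1$ with probability exactly $\alpha$.*
- *If the graph is far, every element of $\mathcal C$ has weight at least $\Lambda\alpha n$.*

*Proof.* Let the graph have $n_0$ edges. Give each edge a block of six coordinates, one for each proper coloring of its endpoints. Define $\mathcal C_1$ by two conditions over $\mathbb F_2$:

- Each block sums to $1$.
- For each vertex and color, the sum of the coordinates that give the vertex that color is the same in all incident blocks.

The space is nonempty, since every block can select the three colorings $(1,2),(2,3),(3,1)$.

A proper coloring gives a word with a single $1$ in each block. After a random permutation of the colors, each coordinate is $1$ with probability $1/6$.

Conversely, given a word, assign each vertex a color whose sum is $1$. Such a color exists because the three sums add up to $1$. An edge whose block has weight one is then properly colored, and every other block has weight at least three. So for a far graph, every word has weight at least $(1+2\varepsilon_0)n_0$.

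Let $\mathcal C_l$ be the affine span of $\{e\otimes f:e\in\mathcal C_1,\ f\in\mathcal C_{l-1}\}$. It can be computed from affine bases of the factors. An element is a matrix $X=\sum_ke^k\otimes f^k$ with an odd number of terms.

Let $\varphi$ be the sum over the first block, which equals $1$ on $\mathcal C_1$. Applying $\varphi$ to each column of $X$ gives $\sum_kf^k\in\mathcal C_{l-1}$. A column on which $\varphi=1$ is a sum of an odd number of the $e^k$, so it lies in $\mathcal C_1$. The lower bounds on weight therefore multiply.

Tensor products of independent random words have marginals $6^{-l}$. Take $\mathcal C=\mathcal C_l$ and $\alpha=6^{-l}$, where $l$ is a constant with $(1+2\varepsilon_0)^l\ge\Lambda$. $\square$

### 8.2 A hard moment problem

**Lemma 8.2.** *In randomized polynomial time one can compute integers $\nu$ and $P$, and for $j\le\nu$, signs $s_j$, $P$th roots of unity $\omega_j$ and rationals $\beta_j\in(0,1]$, such that the following hold.*

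- *If the graph is 3-colorable, there is always a probability distribution $\mu$ on $\{1,\dots,P\}$ with $|\sum_t\mu_ts_j\omega_j^t-\beta_j|\le1/\nu$ for every $j$.*
- *If the graph is far, then with probability at least $2/3$,*
$$\bar\beta:=\frac1\nu\sum_j\beta_j\ge\frac{\nu^{-4/\Lambda}}6,\qquad \varsigma:=\max_t\Big|\frac1\nu\sum_j\mathrm{Re}(s_j\omega_j^t)\Big|\le\nu^{-1/2+2/\Lambda}.$$

*Proof.* Write the words of $\mathcal C$ as $e=e^0+\sum_{a=1}^nb_ae^a$ with $b\in\mathbb F_2^n$. For $z$ in the torus $\mathbb T^n$, set
$$\xi_i(z)=(-1)^{e_i^0}\prod_{a:\ e^a_i=1}z_a .$$
At the point $z_a=(-1)^{b_a}$, this equals $(-1)^{e_i}$.

*One test.* Let $\theta=n^{-2}$. Draw a signed monomial $\xi$ and a target $\beta$ as follows.

- With probability $\theta/4$, take a uniformly random $\xi_i$ and $\beta=1-2\alpha$.
- With probability $1/4$, take a uniformly random $z_a^2$ and $\beta=1$.
- Otherwise, take $\xi=\beta=1$.

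Then conjugate $\xi$ with probability $1/2$. We have $\mathbb E\beta=1-\theta\alpha/2$ and
$$g(z):=\mathbb E\,\xi(z)=1-\frac\theta8\,\mathbb E_i|1-\xi_i(z)|^2-\frac18\,\mathbb E_a|1-z_a^2|^2\in[0,1].$$
For a colorable graph, Lemma 8.1 supplies a random sign vector under which every possible test has mean exactly equal to its target.

For a far graph, we claim that $g\le1-\theta\Lambda\alpha/8$ everywhere. If $\sum_a|1-z_a^2|\ge1$, then $\mathbb E_a|1-z_a^2|^2\ge\theta$, which suffices. Otherwise, round each $z_a$ to the nearest sign. This moves $z_a$ by at most $|1-z_a^2|$, so it changes each $\xi_i$ by less than $1$. At least a $\Lambda\alpha$ fraction of the $\xi_i$ equal $-1$ after rounding, and these satisfy $|1-\xi_i(z)|\ge1$. This proves the claim.

*Products of tests.* Let $\nu=n^\Lambda$ and $k=\lceil4\ln\nu/(\theta\Lambda\alpha)\rceil$. Multiply $k$ independent tests, each on its own copy of the variables, and multiply their targets. Draw $\nu$ independent such pairs $(\chi_j,\beta_j)$, where each $\chi_j$ is a signed monomial on the same torus $\mathbb T^{nk}$. Then
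$$\mathbb E\beta_j=(1-\theta\alpha/2)^k\ge\nu^{-4/\Lambda}/3 .$$
For a far graph, $0\le\mathbb E\chi_j(z)\le\nu^{-1/2}$ at every $z$. For a colorable graph, $k$ independent copies of the random sign vector give each $\chi_j$ mean exactly $\beta_j$.

*Encoding by time.* Let $R=14nk\nu$ and $P=R^{nk}$. Define $z_a(t)=\exp(2\pi\mathrm it/R^a)$ for $a\le nk$. Then $\chi_j(z(t))=s_j\omega_j^t$ for a sign $s_j$ and a $P$th root of unity $\omega_j$, which we specify by its exponent.

For a bit vector $b$, let $t_b\in\{1,\dots,P\}$ be congruent to $\sum_ab_aR^a/2$ modulo $P$. Since $R$ is even, $|z_a(t_b)-(-1)^{b_a}|\le2\pi/R$. All exponents in $\chi_j$ lie in $[-2,2]$. So replacing the sign vector by $z(t_b)$ changes $\chi_j$ by at most $4\pi nk/R\le1/\nu$. The law of $t_b$ is the required distribution $\mu$.

For a far graph, apply Hoeffding's inequality to $\bar\beta$ and to each of the $P$ residues of $t$. With probability at least $2/3$,
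$$\bar\beta\ge\frac{\nu^{-4/\Lambda}}3-\sqrt{\frac{2\ln6}\nu},\qquad\varsigma\le\frac1{\sqrt\nu}+\sqrt{\frac{2\ln(12P)}\nu}.$$
Since $\ln P=O(n^3\log^2n)$ and $n^2=\nu^{2/\Lambda}$, the stated bounds follow for large $n$. $\square$

### 8.3 The plants

*Proof of Lemma 4.6.* Let $\gamma=1/(\nu P)$. Choose complex numbers $\lambda_j$ with rational real and imaginary parts such that
$$|\lambda_j|=1-\gamma,\qquad|\lambda_j-\bar\omega_j|\le2\gamma,$$
and such that all the $\lambda_j$ and $\bar\lambda_j$ are distinct. The rational parametrization of the circle yields such numbers in polynomial time.

The first plant has $\nu$ complex states, so $d=2\nu$. It is
$$x_{j,t+1}=\lambda_jx_{j,t}+s_ju_t-\beta_jw_t,\qquad y=(\mathrm{Re}\,x,\ \mathrm{Im}\,x,\ Pu).$$
It is controllable and has the required form, with $K_0=0$ and $\kappa_0=1$. Its impulse response starts at $x_{j,0}=-\beta_j$.

*Colorable graphs.* Play $u_{t-1}=\mu_t$ for $1\le t\le P$, and zero afterwards. Then $|x_{j,t}|\le2$ at all times, and
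$$x_{j,P}=-\lambda_j^P\beta_j+\sum_t\lambda_j^{P-t}s_j\mu_t .$$
Replacing $\lambda_j$ by $\bar\omega_j$ changes this by at most $4\gamma P=4/\nu$. Lemma 8.2 then gives $|x_{j,P}|\le5/\nu$. Therefore
$$\sum_t|x_{j,t}|\le2P+\frac5{\nu\gamma}=7P .$$
Also $\|Pu\|_1=P$, so $\mathrm{OPT}_1\le7P$.

*Far graphs.* Assume the bounds of Lemma 8.2 hold. Along any impulse response, the quantity $\frac1\nu\sum_j\mathrm{Re}(\omega_j^tx_{j,t})$ starts at $-\bar\beta$ and tends to $0$. Its increments are determined by
$$\omega_j^{t+1}x_{j,t+1}-\omega_j^tx_{j,t}=s_j\omega_j^{t+1}u_t+\omega_j^t(\omega_j\lambda_j-1)x_{j,t}.$$
Summing over $t$ and averaging over $j$,
$$\bar\beta\le\varsigma\|u\|_1+2\gamma\max_j\|x_j\|_1. \tag{8.1}$$
A policy of cost $J$ has $\|u\|_1\le J/P$ and $\|x_j\|_1\le2J$. Hence
$$\frac{\mathrm{OPT}_1}P\ge\frac{\bar\beta}{\varsigma+4/\nu}=\Omega\big(\nu^{1/2-6/\Lambda}\big),$$
which exceeds $7d^{1/2-\delta}$ for large graphs.

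*The second plant.* Add an input $u'\in\mathbb R^{2\nu}$ directly to the equation for $x$. Add a scalar state with its own disturbance,
$$\zeta_{t+1}=\Big(1-\frac1{7P}\Big)\zeta_t+w'_t .$$
The outputs are the real coordinates of $x$, the pair $u\pm\zeta$, and the pairs $\nu u'_l\pm\zeta$. The gain $u=0$, $u'=-Ax$ gives a diagonal closed loop with eigenvalues $0$ and $1-1/(7P)$. So this plant is $O(\nu)$-aperiodic.

For a colorable graph, respond to $w$ as before and ignore $w'$. This gives $\mathrm{OPT}_2\le7P+1$.

For a far graph, suppose that some policy costs at most $7P+2$. In the response to $w'$ we have $\|\zeta\|_1=7P$, so each pair of outputs $f\pm\zeta$ has total $\ell_1$ norm at least $14P$. In the response to $w$ we have $\zeta=0$, and so
$$\|u\|_1\le2,\qquad\|u'_l\|_1\le2/\nu,\qquad\|x_j\|_1\le18P .$$
The input $u'$ adds at most $4/\nu$ to the right side of (8.1). Thus $\bar\beta\le2\varsigma+40/\nu$, which contradicts Lemma 8.2 for large graphs. Hence $\mathrm{OPT}_2\ge7P+2$. $\square$

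## 9 Conclusion and Discussion

For worst-case control against bounded disturbances, real poles allow a near-optimal linear controller to be computed in time polylogarithmic in $1/\gamma$. With complex poles, the best ratio achievable in polynomial time has exponent exactly $1/2$ in the state dimension, unless $\mathsf{NP}=\mathsf{ZPP}$. One algorithm attains both guarantees. The spectral assumption of [3] thus marks a computational boundary for this problem.

Our benchmark is the class of linear controllers, as in the classical $\ell_1$ problem. Nonlinear controllers can do better [26], and our results do not determine their complexity. It also remains to derandomize the reduction and to extend the upper bounds to output feedback.
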